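# ONE BIG JUMP FOR WEIGHTED ORDER STATISTICS OF I.I.D. RISKS: FROM TWO RISKS TO MANY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. non-negative unbounded risks, Chistyakov's theorem extends the "one big jump" property from sums of two risks to sums of any number. We ask what remains of this theorem when weights are attached to the ranks. Assume only that $\max(X_1,X_2)+c\min(X_1,X_2)$ is tail equivalent to the maximum. This forces the same property for a linear combination of order statistics with leading weight 1 if and only if the partial sums of its weights are bounded by those of one explicit sequence. The sequence is $1,c,c,\ldots$ for $0<c\le1$, and $c^{s(0)},c^{s(1)},\ldots$ for $c>1$, where $s$ is the binary digit sum. A single distribution in the Gumbel max-domain of attraction excludes all other weights. We deduce which non-negative weights characterise subexponentiality. For the extremal weights, we determine exactly when Kesten's bound holds, and which independent claim numbers preserve the property for all such risks.

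*Keywords and phrases*: Binary digit sum; Chistyakov's theorem; Kesten's bound; Order statistics; Risk aggregation; Subexponential distribution.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent non-negative risks with a common distribution function (df) $F$, whose tail $\bar F=1-F$ is positive everywhere. Write $x_{1,n}\ge\cdots\ge x_{n,n}$ for the ordered coordinates of $x\in[0,\infty)^n$. For a real *weight vector* $\mathbf d=(d_1,\ldots,d_n)$, always normalised by $d_1=1$, put $L_{\mathbf d}(x)=\sum_{i=1}^nd_ix_{i,n}$. We write $F\in\mathcal S(\mathbf d)$ if the one big jump property

$$\mathbb P\big(L_{\mathbf d}(X_1,\ldots,X_n)>t\big)\sim\mathbb P(X_{1,n}>t)\sim n\bar F(t),\qquad t\to\infty,\tag{1.1}$$

holds. For $c>0$ we abbreviate $\mathcal S_c=\mathcal S(1,c)$, so that $\mathcal S_1$ is the subexponential class.

Weighted order statistics describe reinsurance of large claims (Ladoucette and Teugels, 2006). Building on Mitra and Resnick (2009), Asimit, Hashorva and Kortschak (2014) proved versions of (1.1) for dependent risks and random weights in the Fréchet and Gumbel max-domains of attraction. Hashorva and Li (2014) treated long-tailed risks whose tails need not be comparable. For constant weights, the hypotheses of these papers give (1.1) whatever the size of $d_2,\ldots,d_n$. They therefore do not cover distributions, such as the heavy-tailed Weibull, for which (1.1) holds for some weights and fails for others.

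For ordinary sums, two risks decide everything. The case $n=2$ implies all others (Chistyakov, 1964), and it also implies Kesten's bound, which permits a random number of claims (see Embrechts *et al.*, 1997). Beck *et al.* (2015) proved a corresponding reduction to $n=2$ for a weaker big jump property of sums. This suggests a question that does not appear to have been studied: *for which weights is (1.1) a consequence of the two-risk property $F\in\mathcal S_c$?*

The classical induction relies on the associativity of addition, whereas the operation

$$u\oplus v=\max(u,v)+c\min(u,v)$$

is not associative for $c\ne1$. The answer turns out to be governed by the best way of bracketing, and this is where binary expansions enter. Section 2 contains the main results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main Results

Fix $c>0$, and let $s(j)$ be the number of ones in the binary expansion of $j$. Define $w_1=1$ and, for $j\ge2$,

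$$w_j=\begin{cases}c,&c\le1,\\ c^{\,s(j-1)},&c>1.\end{cases}$$

Put $W_k=w_1+\cdots+w_k$ and $W_0=0$. For $c=2$ the weights are $1,2,2,4,2,4,4,8,\ldots$, and $W_k$ is the number of odd entries in the first $k$ rows of Pascal's triangle. The Gumbel max-domain of attraction is denoted by $\mathrm{MDA}(\Lambda)$.

**Theorem 2.1.** *Let $c>0$ and let $\mathbf d=(1,d_2,\ldots,d_n)$ be real. Then $\mathcal S_c\subset\mathcal S(\mathbf d)$ if and only if*

$$d_1+\cdots+d_k\le W_k\qquad\text{for all }k\le n.\tag{2.1}$$

*Moreover, there is one df $F\in\mathcal S_c\cap\mathrm{MDA}(\Lambda)$ such that every weight vector violating (2.1), of any length $n$, satisfies*

$$\liminf_{t\to\infty}\frac{\log\mathbb P\big(L_{\mathbf d}(X_1,\ldots,X_n)>t\big)}{\log\bar F(t)}<1.\tag{2.2}$$

**Remark 1.** a) The classes $\mathcal S_c$ are strictly decreasing in $c$, even within $\mathrm{MDA}(\Lambda)$. In particular, for $c<1$ our results cover some dfs that are not subexponential.

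b) By (2.2), when (2.1) fails the one big jump approximation can be wrong even on the logarithmic scale.

We next allow the hypothesis to involve more than two risks. Call $\mathbf a=(1,a_2,\ldots,a_m)$ a *test vector* if all $a_i\ge0$ and $\kappa:=a_2+\cdots+a_m>0$. Define $f=f_{\mathbf a}$ by $f(0)=0$, $f(1)=1$ and, for $k\ge2$,

$$f(k)=\max\big\{L_{\mathbf a}\big(f(k_1),\ldots,f(k_m)\big):\ 0\le k_i<k,\ k_1+\cdots+k_m=k\big\}.\tag{2.3}$$

**Theorem 2.2.** *Let $\mathbf a$ be a test vector.*

*i) For every $k\ge2$, the maximum of $d_1+\cdots+d_k$ over all weight vectors $\mathbf d$ of length at least $k$ with $\mathcal S(\mathbf a)\subset\mathcal S(\mathbf d)$ equals $f_{\mathbf a}(k)$.*

*ii) For $c>0$, we have $\mathcal S(\mathbf a)=\mathcal S_c$ if and only if $a_2=c$ and $a_1+\cdots+a_k\le W_k$ for all $k\le m$. In particular, $\mathcal S(\mathbf a)$ is the subexponential class if and only if $a_2=1$ and $a_1+\cdots+a_k\le k$ for all $k\le m$.*

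**Remark 2.** Part i) treats each $k$ separately. For a general test vector we do not claim that these bounds are jointly sufficient.

Now let the number of risks grow. Write $L_n=L_{(w_1,\ldots,w_n)}$, $Z_n=L_n(X_1,\ldots,X_n)$ and $Z_0=0$. Put

$$\alpha_n=\sup_{t\ge0}\frac{\mathbb P(Z_n>t)}{\bar F(t)}\ge1,\qquad\rho=\limsup_{n\to\infty}\alpha_n^{1/n}.$$

Kesten's bound is the statement $\rho=1$. For $c>1$ set

$$\beta=\frac{\log2}{\log(1+c)}\in(0,1).$$

**Theorem 2.3.** *Let $F\in\mathcal S_c$.*

*i) If $c\le1$, then $\rho=1$.*

*ii) If $c>1$, then $\rho<\infty$. Further, $\rho=1$ if and only if $-\log\bar F(t)=o(t^\beta)$. Both $\rho=1$ and $\rho>1$ occur in $\mathcal S_c$.*

**Theorem 2.4.** *Let $c>0$, and let $N$ be a non-negative integer-valued random variable, independent of the risks, with $0<\mathbb E\{N\}<\infty$.*

*i) The relation $\mathbb P(Z_N>t)\sim\mathbb E\{N\}\bar F(t)$ holds for every $F\in\mathcal S_c$ if and only if*

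$$\mathbb E\{z^N\}<\infty\quad\begin{cases}\text{for some }z>1,&\text{when }c\le1,\\ \text{for every }z>1,&\text{when }c>1.\end{cases}\tag{2.4}$$

*ii) Assume (2.4) and $F\in\mathcal S_c$. Let $C_1>0$ be bounded and independent of $(N,X_1,X_2,\ldots)$. Let $C_2,C_3,\ldots$ be any non-negative random variables such that $C_1+\cdots+C_k\le C_1W_k$ almost surely for all $k$. Then*

$$\mathbb P\Big(\sum_{i=1}^NC_iX_{i,N}>t\Big)\sim\mathbb E\{N\}\,\mathbb P(C_1X_1>t),\qquad t\to\infty.$$

**Remark 3.** For $c=1$, Theorem 2.3 and the sufficiency of (2.4) are classical. For $c>1$, the proof of Theorem 2.1 sums over all orderings of the risks and loses a factor $n!$. The main step towards Theorem 2.3 is Lemma 4.7, which reduces this loss to an exponential factor.

## 3. Applications

Summation by parts gives, with $x_{n+1,n}=0$,

$$L_{\mathbf d}(x)=\sum_{k=1}^n(d_1+\cdots+d_k)(x_{k,n}-x_{k+1,n}).\tag{3.1}$$

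Let $c>1$. The function $(\sum_ix_i^\beta)^{1/\beta}$ is superadditive on $[0,\infty)^n$. Writing a decreasing vector as a non-negative combination of the vectors $(1,\ldots,1,0,\ldots,0)$, we obtain

$$L_{\mathbf d}(x)\le\Big(\sum_{i=1}^nx_i^\beta\Big)^{1/\beta}\quad\text{if }d_1+\cdots+d_k\le k^{1/\beta}\text{ for all }k\le n.\tag{3.2}$$

This applies in particular to $\mathbf d=(1,c)$.

Consider Weibull risks, $\bar F(t)=\exp(-t^\tau)$. If $\tau\ge\beta$, then $\bar F(t/(1+c))^2\ge\bar F(t)$, and Lemma 4.1 below shows that $F\notin\mathcal S_c$. If $\tau<\beta$, then $X_1^\beta$ is subexponential, so $F\in\mathcal S(\mathbf d)$ for every non-negative $\mathbf d$ as in (3.2), and in particular $F\in\mathcal S_c$.

The Weibull family thus suggests $k^{1/\beta}$ in place of $W_k$ in (2.1). The two agree at powers of two, but the suggestion is false in general. For instance, every Weibull df in $\mathcal S_3$ belongs to $\mathcal S(1,3,5)$, whereas Theorems 2.1 and 2.2 give

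$$\mathcal S_3\not\subset\mathcal S(1,3,5),\qquad\mathcal S_3=\mathcal S(1,3,3,9)=\mathcal S(1,3,0,12).$$

In reinsurance of large claims, $C_i$ may be the part of the $i$-th largest claim that is lost through default of the reinsurer, as in Asimit *et al.* (2014). Suppose that $C_1$ is as in Theorem 2.4, and that $0\le C_i\le cC_1$ for $i\ge2$ with $c\le1$. For $F\in\mathcal S_c$, the theorem then gives the tail of the total loss under Poisson or negative binomial claim numbers. It requires no regularity of $C_1$ at its upper endpoint, and $C_2,C_3,\ldots$ may depend on the claims. For the extremal weights with $c>1$, Poisson claim numbers are still always admissible, while every negative binomial law fails for some $F\in\mathcal S_c$.

Some dependence is also allowed. Let the law of the non-negative vector $(Y_1,\ldots,Y_n)$ have a bounded density with respect to the product of its marginals, as under a Farlie–Gumbel–Morgenstern copula. Suppose that $\mathbb P(Y_i>t)/\bar F(t)\to\lambda_i<\infty$ for some $F\in\mathcal S_c$. Then Theorem 2.1, (3.1) and Lemma 4.2 with $\mathbf a=(w_1,\ldots,w_n)$ give $\mathbb P(L_{\mathbf d}(Y)>t)/\bar F(t)\to\sum_i\lambda_i$ for every non-negative $\mathbf d$ satisfying (2.1).

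## 4. Further Results and Proofs

We prove eight lemmas and then the theorems. Throughout, $\mathbf a$ is a test vector of length $m$, and $X$ denotes the vector of the first risks, of the length required by the context. The function $L_{\mathbf a}$ is continuous, positively homogeneous and non-decreasing in each coordinate, and

$$x_{1,m}\le L_{\mathbf a}(x)\le x_{1,m}+\kappa x_{2,m}.\tag{4.1}$$

Recall that $F$ is *long-tailed* if $\bar F(t-h)\sim\bar F(t)$ for some, and then for all, $h>0$. The first two lemmas adapt standard arguments for subexponential dfs (see Foss *et al.*, 2013).

**Lemma 4.1.** *We have $F\in\mathcal S(\mathbf a)$ if and only if $F$ is long-tailed and*

$$\delta(A):=\sup_{t\ge A}\frac{\mathbb P(L_{\mathbf a}(X)>t,\ X_{2,m}>A)}{\bar F(t)}\to0,\qquad A\to\infty.$$

*Proof.* By (4.1), for $t\ge A$,

$$\mathbb P(X_{1,m}>t)\le\mathbb P(L_{\mathbf a}(X)>t)\le m\bar F(t-\kappa A)+\delta(A)\bar F(t),$$

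which proves sufficiency.

Conversely, let $F\in\mathcal S(\mathbf a)$. Then $E_t=\{L_{\mathbf a}(X)>t\ge X_{1,m}\}$ has probability $o(\bar F(t))$. This event contains

$$\{t-\kappa<X_1\le t\}\cap\{1<X_i\le t-\kappa,\ 2\le i\le m\}.$$

Hence $\bar F(t-\kappa)-\bar F(t)=o(\bar F(t))$, and $F$ is long-tailed. Finally,

$$\delta(A)\le\sup_{t\ge A}\frac{\mathbb P(E_t)}{\bar F(t)}+m^2\bar F(A)\to0.\qquad\Box$$

**Lemma 4.2.** *Let $F\in\mathcal S(\mathbf a)$. Let $Y_1,\ldots,Y_m\ge0$ have a joint law with density at most $K$ with respect to the product of the marginals, and let $\mathbb P(Y_i>t)/\bar F(t)\to\lambda_i\in[0,\infty)$. Then*

$$\lim_{t\to\infty}\frac{\mathbb P(L_{\mathbf a}(Y)>t)}{\bar F(t)}=\lim_{t\to\infty}\frac{\mathbb P(Y_{1,m}>t)}{\bar F(t)}=\sum_{i=1}^m\lambda_i.$$

*In particular, $F$ conditioned on $(B,\infty)$ belongs to $\mathcal S(\mathbf a)$ for every $B>0$.*

*Proof.* The limit for $Y_{1,m}$ follows from Bonferroni's inequality, and it gives the lower bound for $L_{\mathbf a}(Y)$.

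Choose $B$ so large that $\mathbb P(Y_i>t)\le\bar F(t)/\bar F(B)$ for all $i$ and all $t\ge B$. Each $Y_i$ is then stochastically smaller than $X_1$ conditioned on $X_1>B$. The set $E=\{x:L_{\mathbf a}(x)>t,\ x_{2,m}>A\}$ is increasing, so

$$\mathbb P(Y\in E)\le K\bar F(B)^{-m}\,\mathbb P(X\in E).$$

By (4.1), for $t\ge A$,

$$\mathbb P(L_{\mathbf a}(Y)>t)\le\sum_{i=1}^m\mathbb P(Y_i>t-\kappa A)+K\bar F(B)^{-m}\delta(A)\bar F(t).$$

Divide by $\bar F(t)$, let $t\to\infty$ and then $A\to\infty$, and use Lemma 4.1. $\Box$

An *$\mathbf a$-tree* in $n$ variables is a function built by finitely many applications of $L_{\mathbf a}$ from the constant $0$ and the coordinates $x_1,\ldots,x_n$, with each coordinate used exactly once. Every such tree is non-decreasing in each coordinate and is at least $x_{1,n}$.

**Lemma 4.3.** *Suppose that $T$ is an $\mathbf a$-tree and $L_{\mathbf d}(x)\le T(x)$ whenever $x_1\ge\cdots\ge x_n\ge0$. Then $\mathcal S(\mathbf a)\subset\mathcal S(\mathbf d)$.*

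*Proof.* Let $F\in\mathcal S(\mathbf a)$. Disjoint subtrees of $T(X)$ are independent, so Lemma 4.2 and induction give $\mathbb P(T(X)>t)\sim n\bar F(t)$. Thus $\mathbb P(T(X)>t\ge X_{1,n})=o(\bar F(t))$. Summing over the orderings of the risks,

$$\mathbb P(L_{\mathbf d}(X)>t)\le n\bar F(t)+n!\,\mathbb P(T(X)>t\ge X_{1,n})\sim n\bar F(t).$$

On the other hand, for $A,t>0$,

$$\mathbb P(L_{\mathbf d}(X)>t)\ge n\bar F\Big(t+A\sum_i|d_i|\Big)F(A)^{n-1}.$$

Since $F$ is long-tailed and $A$ is arbitrary, (1.1) follows. $\Box$

Part i) of the next lemma concerns a known type of extremal recurrence; see McIlroy (1974) and Hwang *et al.* (2022, Appendix C). We include a short proof.

**Lemma 4.4.** *i) For $\mathbf a=(1,c)$ we have $f_{\mathbf a}(k)=W_k$ for all $k$. If $c>1$, then*

$$W_{2^i}=(1+c)^i,\qquad n/2\le W_n^\beta\le2n.\tag{4.2}$$

*ii) If $c\le1$ and $x_1$ is the largest coordinate of $x$, then*

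$$L_n(x)=(\cdots(x_1\oplus x_2)\oplus\cdots)\oplus x_n.\tag{4.3}$$

*If $c>1$, $p$ is a power of two, $1\le r\le p$ and $x_1\ge\cdots\ge x_{p+r}\ge0$, then*

$$L_{p+r}(x)=L_p(x_1,\ldots,x_p)\oplus L_r(x_{p+1},\ldots,x_{p+r}).\tag{4.4}$$

*In both cases $L_n$ agrees with a $(1,c)$-tree on decreasing vectors.*

*Proof.* i) It suffices to show that

$$W_p+cW_q\le W_{p+q}\qquad(p\ge q\ge0),\tag{4.5}$$

and that for each value of $p+q\ge2$ equality holds for some $p\ge q\ge1$. For $c\le1$ this is immediate from $W_k=1+(k-1)c$, $k\ge1$, with equality at $q=1$.

Let $c>1$, and write $k^+=\lceil k/2\rceil$ and $k^-=\lfloor k/2\rfloor$. Since $w_{2j-1}=w_j$ and $w_{2j}=cw_j$, we have $W_k=W_{k^+}+cW_{k^-}$. This gives the required equality case and the first part of (4.2). The second part of (4.2) follows by monotonicity.

We prove (4.5) by induction on $p+q$, and may assume $p>q\ge1$. We have

$$W_p+cW_q=(W_{p^+}+cW_{q^+})+c(W_{p^-}+cW_{q^-}).$$

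If $p$ and $q$ are not both odd, the right side is at most $W_{p^++q^+}+cW_{p^-+q^-}=W_{p+q}$. If both are odd, then $p^-\ge q^+$. Interchanging $q^+$ and $q^-$ increases the right side by $(c^2-c)(W_{q^+}-W_{q^-})\ge0$. By induction, the resulting expression is at most $(1+c)W_{(p+q)/2}=W_{p+q}$.

ii) Identity (4.3) is clear. For (4.4), note that $w_{p+j}=cw_j$ for $j\le p$, and that the first operand is at least the second by termwise comparison. $\Box$

We turn to the construction of examples. Call $Q:[0,\infty)\to[0,\infty)$ *$\mathbf a$-subadditive* if it is non-decreasing, $Q(0)=0$, and

$$Q(L_{\mathbf a}(x))\le Q(x_1)+\cdots+Q(x_m)\qquad\text{for all }x\in[0,\infty)^m.$$

This property is preserved by dilations of the argument and by positive mixtures. It is also preserved by $Q\mapsto\chi\circ Q$ when $\chi$ is concave and non-decreasing with $\chi(0)=0$. The power $t^\theta$ is $\mathbf a$-subadditive for $0<\theta\le\gamma$, where

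$$\gamma:=\frac1{1+\kappa}<1.$$

This follows from (4.1), since $(1+\kappa z)^\theta\le1+z\le1+z^\theta$ for $z\in[0,1]$.

The polynomial factor in the next lemma plays the same role as in the familiar convolution equivalent examples (see Beck *et al.*, 2015, Example 6).

**Lemma 4.5.** *Let $Q$ be continuous and $\mathbf a$-subadditive, with $Q(t+1)-Q(t)\to0$. Then the df with tail $\bar F(t)=(1+t)^{-2}e^{-Q(t)}$ belongs to $\mathcal S(\mathbf a)$.*

*Proof.* The df $F$ is continuous and long-tailed, and $K=\sup_{t\ge0}\big(Q(t+\kappa)-Q(t)\big)$ is finite. Let $t\ge A\ge\kappa$. Consider the event

$$\{L_{\mathbf a}(X)>t,\ X_{2,m}>A,\ X_1=X_{1,m},\ \lfloor X_i\rfloor=j_i\text{ for }2\le i\le m\}.$$

It is empty unless $\max_ij_i>A-1$. On this event, $X_1>t/(1+\kappa)$ and $L_{\mathbf a}(X_1,j_2,\ldots,j_m)>t-\kappa$. Hence $Q(X_1)\ge Q(t)-K-\sum_iQ(j_i)$, and so

$$\bar F(X_1)\le(1+\kappa)^2e^K\bar F(t)\exp\Big(\sum_{i=2}^mQ(j_i)\Big).$$

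Since $\bar F(X_1)$ is uniform on $(0,1)$, the probability of this inequality is at most its right side. Also $\mathbb P(\lfloor X_i\rfloor=j_i)\le(1+j_i)^{-2}e^{-Q(j_i)}$. By independence and symmetry,

$$\delta(A)\le m(1+\kappa)^2e^K\sum_{\max_ij_i>A-1}\ \prod_{i=2}^m(1+j_i)^{-2}\to0.$$

Lemma 4.1 completes the proof. $\Box$

By (2.3), $f=f_{\mathbf a}$ is non-decreasing and $f(k+m-1)\ge f(k)+\kappa$ for $k\ge1$. Hence

$$g(u)=\min\{k\ge0:f(k)\ge u\}$$

is a finite, unbounded, left-continuous step function. It equals $1$ on $(0,1]$ and is at least $2$ on $(1,\infty)$. It is $\mathbf a$-subadditive, because $k_i=g(x_i)$ gives

$$L_{\mathbf a}(x)\le L_{\mathbf a}\big(f(k_1),\ldots,f(k_m)\big)\le f(k_1+\cdots+k_m).$$

**Lemma 4.6.** *There are $F\in\mathcal S(\mathbf a)\cap\mathrm{MDA}(\Lambda)$ and sequences $t_j,r_j\to\infty$ such that*

$$-\log\bar F(ut_j)\sim g(u)\,r_j\qquad\text{for every }u>0.\tag{4.6}$$

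*This df satisfies (2.2) for every real weight vector $\mathbf d$ with $d_1+\cdots+d_k>f(k)$ for some $k$.*

*Proof.* *Step 1: smoothing $g$.* For $j\ge2$, let $\xi_j$ have a smooth density supported in $[1-1/j,1]$, and put

$$G_j(u)=\mathbb E\{\min(g(u\xi_j),j)\}.$$

Then $G_j$ is $\mathbf a$-subadditive and smooth on $(0,\infty)$. It equals $1$ on $(0,1]$ and $j$ for large $u$, so it has a finite Lipschitz constant $b_j$ on $(0,\infty)$. By left-continuity, $G_j\to g$ pointwise.

To remove the jump at the origin, let $\chi(v)=1-\max(1-v,0)^3$ and $M_j=(1+\kappa)(j+b_j)$. Define $q_j(0)=0$ and

$$q_j(u)=G_j(u)-1+\chi\big((M_ju)^\gamma\big),\qquad u>0.$$

Then $q_j\le G_j\le j$, with $q_j=G_j$ on $[1/M_j,\infty)$, and so $q_j\to g$ pointwise. On $[0,1]$, $q_j$ coincides with the $\mathbf a$-subadditive function $\chi((M_ju)^\gamma)$.

We check that $q_j$ is $\mathbf a$-subadditive. Obtain $x'$ from $x$ by replacing the coordinates smaller than $1/M_j$ by zero. If $x'=0$, then all $x_i$ and $L_{\mathbf a}(x)$ lie in $[0,1]$, and the required inequality holds. Otherwise $L_{\mathbf a}(x')>0$, and

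$$q_j(L_{\mathbf a}(x))\le G_j(L_{\mathbf a}(x'))+b_j(1+\kappa)\sum_i(x_i-x_i')\le\sum_iG_j(x_i')+\sum_iM_j(x_i-x_i')\le\sum_iq_j(x_i).$$

The last step uses $\chi(v^\gamma)\ge v$ on $[0,1]$.

The function $q_j$ is $C^2$ on $(0,\infty)$ and eventually constant. Near $0$ it is a polynomial in $u^\gamma$ without constant term. Thus, for some $K_j\ge1$,

$$q_j(u)+uq_j'(u)+u^2|q_j''(u)|\le K_ju^\gamma,\qquad u>0.\tag{4.7}$$

*Step 2: superposition.* Put $\varepsilon_1=1$ and $\varepsilon_j=2^{-j}\varepsilon_{j-1}/K_j$ for $j\ge2$. Then $\sum_{i>j}\varepsilon_iK_i\le2^{-j}\varepsilon_j$ for all $j\ge1$. Choose $t_j\ge j$ recursively, so large that

$$r_j:=\varepsilon_jt_j^\gamma\ge j\Big(t_j^{2\gamma/3}+\sum_{2\le i<j}ir_i\Big).$$

Define

$$Q(t)=t^{2\gamma/3}+\sum_{j\ge2}r_jq_j(t/t_j),\qquad R(t)=Q(t)+2\log(1+t),\qquad\bar F=e^{-R}.$$

By (4.7), $Q$ is finite, continuous and $\mathbf a$-subadditive, and it may be differentiated twice term by term on $(0,\infty)$. Moreover, as $t\to\infty$,

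$$Q'(t)=O(t^{\gamma-1}),\qquad R''(t)=O(t^{\gamma-2}),\qquad R'(t)\ge\tfrac{2\gamma}3\,t^{2\gamma/3-1}.$$

Lemma 4.5 gives $F\in\mathcal S(\mathbf a)$. Also $(1/R')'=O(t^{-\gamma/3})\to0$. This is the von Mises condition, which implies $F\in\mathrm{MDA}(\Lambda)$ (Embrechts *et al.*, 1997, Section 3.3).

In $R(ut_j)$, the terms with index $i>j$ add up to at most $2^{-j}u^\gamma r_j$. The power, the logarithm and the terms with $i<j$ add up to $o(r_j)$. Hence $R(ut_j)/r_j=q_j(u)+o(1)$, which proves (4.6).

*Step 3: failure of (1.1).* Let $d_1+\cdots+d_k>f(k)$. Choose $\eta\in(0,1)$ and $v$ with

$$f(k)<v<d_1+\cdots+d_k-\eta\sum_{i=1}^n|d_i|.$$

If $X_1,\ldots,X_k\in(t_j,(1+\eta)t_j]$ and $X_{k+1},\ldots,X_n\le\eta t_j$, then $L_{\mathbf d}(X)>vt_j$. Since $g(1)=1<g(1+\eta)$, this event has probability $\exp(-(k+o(1))r_j)$. But $g(v)\ge k+1$, so by (4.6) the lower limit in (2.2) is at most $k/(k+1)$. $\Box$

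For Kesten's bound we use the balanced trees. For $n$ a power of two, define $T_1(x)=x$ and $T_{2n}(x,y)=T_n(x)\oplus T_n(y)$, where $x,y\in[0,\infty)^n$. If $c>1$, then $T_n=L_n$ on decreasing vectors by (4.4), and

$$T_n(x_1+h,\ldots,x_n+h)=T_n(x)+W_nh,\qquad h\ge0.\tag{4.8}$$

The next lemma shows that many arrangements are at least as good as the decreasing one.

**Lemma 4.7.** *For $c>1$ there is $\Gamma=\Gamma(c)\ge1$ with the following property. For every power of two $n$ and every $x\in[0,\infty)^n$, at least $n!\,\Gamma^{-n}$ permutations $\pi$ satisfy*

$$T_n(x_{\pi(1)},\ldots,x_{\pi(n)})\ge L_n(x).$$

*Proof.* Fix a power of two $M\ge8(1+c)^3/(c-1)$, so that $M\ge8$, and put $\Gamma=M^M$. We may assume that $x$ is decreasing. For $n<M$ the identity permutation suffices, since $n!\le\Gamma^n$. For $n\ge M$ we argue by induction.

Cut $x$ into $M$ consecutive blocks of length $\ell=n/M$. The *range* of a block is its largest entry minus its smallest. Let $J$ be a block of minimal range, and call this range $\omega$. We shall rearrange the quarters of $x$ so as to gain enough to allow an arbitrary order within $J$.

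Let $x^{(1)},\ldots,x^{(4)}$ be the consecutive quarters of $x$, and put $y_i=T_{n/4}(x^{(i)})=L_{n/4}(x^{(i)})$. The second eighth of $x$ consists of $M/8$ blocks, so

$$y_1-y_2=\sum_{j\le n/4}w_j(x_j-x_{j+n/4})\ge W_{n/8}\,(x_{n/8+1}-x_{n/4})\ge W_{n/8}\,\frac{M\omega}8.$$

The same lower bound holds for $y_3-y_4$, using the sixth eighth. Put $x^*=(x^{(1)},x^{(4)},x^{(2)},x^{(3)})$. Then

$$L_n(x)=y_1+cy_2+cy_3+c^2y_4,\qquad T_n(x^*)=(y_1+cy_4)\oplus(y_2+cy_3).$$

Since $u\oplus v$ is either $u+cv$ or $cu+v$, the difference $T_n(x^*)-L_n(x)$ is either $c(c-1)(y_3-y_4)$ or $(c-1)(y_1-y_2)$. By the choice of $M$ and (4.2),

$$T_n(x^*)\ge L_n(x)+(1+c)^3W_{n/8}\,\omega=L_n(x)+W_n\omega.\tag{4.9}$$

Now permute within the blocks of $x^*$. In $J$ use any permutation. In each other block use a permutation that does not decrease the value of $T_\ell$ on that block. Each block is decreasing, so by induction it has at least $\ell!\,\Gamma^{-\ell}$ such permutations.

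The value of $T_n$ is obtained by applying $T_M$ to the $M$ block values. Only the value of $J$ can decrease, and it does so by at most $W_\ell\omega$. By monotonicity and (4.8), $T_n$ decreases by at most $W_MW_\ell\omega=W_n\omega$. By (4.9), it therefore remains at least $L_n(x)$.

Since $n!/(\ell!)^M\le M^n$ and $\Gamma^\ell=M^n$, the number of permutations obtained is at least

$$(\ell!)^M\,\Gamma^{-(n-\ell)}\ge n!\,M^{-n}\,\Gamma^{\ell-n}=n!\,\Gamma^{-n}.\qquad\Box$$

**Lemma 4.8.** *Let $F\in\mathcal S_c$, and define $\delta(A)$ as in Lemma 4.1 with $\mathbf a=(1,c)$. There is a constant $H$, depending only on $c$, such that*

$$\mathbb P(Z_n>t,\ X_{n,n}>A)\le H^n\delta(A)^{n-1}\bar F(t)\qquad\text{for all }n\ge1,\ t\ge A>0.$$

*Proof.* Write $\delta=\delta(A)$. Let $\mu_1,\mu_2$ be measures on $(A,\infty)$ with $\mu_i((t,\infty))\le K_i\bar F(t)$ for $t\ge A$. Every section of the set $\{(u,v)\in(A,\infty)^2:u\oplus v>t\}$ is an open half-line. By Fubini's theorem we may therefore replace $\mu_1$ and $\mu_2$ in turn by $K_1F$ and $K_2F$, restricted to $(A,\infty)$. This gives

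$$(\mu_1\times\mu_2)\{u\oplus v>t\}\le K_1K_2\,\delta\,\bar F(t),\qquad t\ge A.\tag{4.10}$$

By induction, every bracketing $T$ of $x_1\oplus\cdots\oplus x_n$ satisfies

$$\mathbb P(T(X)>t,\ X_{n,n}>A)\le\delta^{n-1}\bar F(t),\qquad t\ge A.\tag{4.11}$$

For $c\le1$, sum over the position of the largest risk and use (4.3). This costs a factor $n\le2^n$, so $H=2$ works.

Let $c>1$, and first let $n$ be a power of two. Apply an independent uniform permutation to $X$. This does not change the law of $X$, so Lemma 4.7 and (4.11) give

$$\mathbb P(Z_n>t,\ X_{n,n}>A)\le\Gamma^n\,\mathbb P(T_n(X)>t,\ X_{n,n}>A)\le\Gamma^n\delta^{n-1}\bar F(t).$$

For other $n$ we use induction with $H=4\Gamma$. Write $n=p+r$, where $p$ is a power of two and $1\le r<p$. There are $\binom np\le4^p$ choices for the indices of the $p$ largest risks. By (4.4) and (4.10), the probability in question is at most

$$4^p\cdot\Gamma^p\delta^{p-1}\cdot H^r\delta^{r-1}\cdot\delta\,\bar F(t)=H^n\delta^{n-1}\bar F(t).\qquad\Box$$

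**Proof of Theorem 2.1.** If (2.1) holds, then $L_{\mathbf d}\le L_n$ by (3.1). Lemmas 4.4 ii) and 4.3 give $\mathcal S_c\subset\mathcal S(\mathbf d)$. The converse and (2.2) follow from Lemma 4.6 with $\mathbf a=(1,c)$, since $f_{\mathbf a}(k)=W_k$ by Lemma 4.4 i). $\Box$

**Proof of Theorem 2.2.** i) Lemma 4.6 shows that $f(k)$ is an upper bound. To attain it, put $U_0=0$ and $U_1(x)=x$. For $k\ge2$, choose a maximiser $k_1\ge\cdots\ge k_m$ in (2.3), and let $U_k=L_{\mathbf a}(U_{k_1},\ldots,U_{k_m})$, with the subtrees acting on consecutive groups of variables. By induction,

$$U_k(u,v,\ldots,v)=u+(f(k)-1)v,\qquad u\ge v\ge0,$$

because the first subtree has the largest value, namely $u-v+f(k_1)v$. By monotonicity, $U_k(x)\ge x_1+(f(k)-1)x_k$ for decreasing $x$. Lemma 4.3 now applies to the vector $\mathbf d=(1,0,\ldots,0,f(k)-1)$ of length $k$.

ii) By Theorem 2.1, $\mathcal S_c\subset\mathcal S(\mathbf a)$ is equivalent to the stated bounds on the partial sums, and these include $a_2\le c$. If $\mathcal S(\mathbf a)\subset\mathcal S_c$, then part i) gives $1+c\le f_{\mathbf a}(2)=1+a_2$. Conversely, if $a_2=c$, then $x_1\oplus x_2=L_{\mathbf a}(x_1,x_2,0,\ldots,0)$ is an $\mathbf a$-tree, and Lemma 4.3 gives $\mathcal S(\mathbf a)\subset\mathcal S_c$. $\Box$

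**Proof of Theorem 2.3.** Take $A$ so large that $\delta=\delta(A)\le1$, and note that $\delta\ge\bar F(A)>0$. Put $h=AW_n$. If exactly $j$ of the $n$ risks exceed $A$, then $Z_n$ is at most $h$ plus the value of $L_j$ at these $j$ risks. Apply Lemma 4.8 at the level $\max(t-h,A)$, and recall that $\bar F=1$ on the negative half-line. For $t\ge0$ we obtain

$$\mathbb P(Z_n>t)\le\Big(1+\sum_{j=1}^n\binom njH^j\delta^{j-1}\Big)\bar F(t-h)\le\delta^{-1}(1+H\delta)^n\,\bar F(t-h).\tag{4.12}$$

i) Let $\eta>0$. Since $F$ is long-tailed, $\bar F(u)\le e^\eta\bar F(u+1)$ for large $u$. Hence there is $K$ with $\bar F(t-h)\le Ke^{\eta h}\bar F(t)$ for all $t,h\ge0$. As $W_n\le n$, (4.12) yields $\rho\le(1+H\delta(A))e^{\eta A}$. Let $\eta\downarrow0$ and then $A\to\infty$.

ii) Put $R=-\log\bar F$. Since $F\in\mathcal S_c$, we have $\alpha_2<\infty$. The inequality $\bar F(u)^2\le\alpha_2\bar F((1+c)u)$ gives

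$$R((1+c)u)+\log\alpha_2\le2\big(R(u)+\log\alpha_2\big).$$

By iteration and monotonicity, $\theta:=\limsup_{t\to\infty}R(t)/t^\beta$ is finite.

Next, $Z_2\ge X_1+X_2$ implies $\bar F(t-h)\bar F(h)\le\alpha_2\bar F(t)$ for $t\ge h$, and this inequality is trivial for $t<h$. Thus (4.12) gives

$$\alpha_n\le\alpha_2\,\delta^{-1}(1+H\delta)^n\,e^{R(AW_n)}.$$

By (4.2),

$$\rho\le(1+H\delta(A))\exp(2\theta A^\beta)<\infty.$$

If $\theta=0$, letting $A\to\infty$ gives $\rho=1$.

Conversely, let $\rho=1$, and put $n_k=\lceil2k/\bar F(1)\rceil$. By the law of large numbers, with probability tending to one at least $k$ of the first $n_k$ risks exceed $1$. Therefore $\mathbb P(Z_{n_k}>W_k)\to1$, and

$$R(W_k)\le\log\alpha_{n_k}+o(1)=o(k).$$

Taking $k=2^i$ gives $R((1+c)^i)=o(2^i)$, and hence $\theta=0$.

Finally, the Weibull dfs with $\tau<\beta$ lie in $\mathcal S_c$ and have $\theta=0$. By (3.2), $t^\beta$ is $(1,c)$-subadditive. Lemma 4.5 therefore shows that the df with tail

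$$\bar F_0(t)=(1+t)^{-2}\exp(-t^\beta)\tag{4.13}$$

lies in $\mathcal S_c$, and it has $\theta=1$. $\Box$

**Proof of Theorem 2.4.** i) Under (2.4), Theorem 2.3 gives $\sum_n\mathbb P(N=n)\alpha_n<\infty$. Sufficiency follows from Theorem 2.1 and dominated convergence.

Suppose that $c>1$ and (2.4) fails. Then there is $\lambda>0$ with $\mathbb P(N\ge n)\ge e^{-\lambda n}$ for infinitely many $n$. Choose $B$ with $B^\beta>2\lambda$, and let $F$ be the df $F_0$ of (4.13) conditioned on $(B,\infty)$. By Lemma 4.2, $F\in\mathcal S_c$. All risks exceed $B$, so $N\ge n$ implies $Z_N>BW_n$. By (4.2), along the chosen values of $n$,

$$\frac{\mathbb P(Z_N>BW_n)}{\bar F(BW_n)}\ge\bar F_0(B)\exp\big((B^\beta/2-\lambda)n\big)\to\infty.$$

Suppose that $c\le1$ and (2.4) fails. Choose integers $n_j\uparrow\infty$ with $\mathbb P(N\ge n_j)\ge\exp(-c2^{-j}n_j)$, and put

$$Q(t)=\sum_{j\ge1}2^{-j}\min(t,n_j).$$

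This function is continuous and concave, and $Q(t+1)-Q(t)\to0$. It is $(1,c)$-subadditive because $u\oplus v\le u+v$. Let $F_1$ be the df that Lemma 4.5 associates with $Q$, and let $F\in\mathcal S_c$ be $F_1$ conditioned on $(1,\infty)$. Since $W_n\ge cn$ and $Q(cn_j)\ge c2^{-j}n_j$,

$$\frac{\mathbb P(Z_N>cn_j)}{\bar F(cn_j)}\ge\bar F_1(1)(1+cn_j)^2\to\infty.$$

ii) Set $X_{1,0}=0$. By (3.1),

$$C_1X_{1,N}\le\sum_{i=1}^NC_iX_{i,N}\le C_1Z_N.$$

Both $\mathbb P(X_{1,N}>u)$ and $\mathbb P(Z_N>u)$ are asymptotic to $\mathbb E\{N\}\bar F(u)$, the first by dominated convergence and the second by part i). Condition on $C_1$ and take $u=t/C_1$. Since $C_1$ is bounded, $u\to\infty$ uniformly, and the claim follows by integration. $\Box$
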